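# A sharp cubic limit on the acceleration of full-step double direction and Picard–Mann iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double direction scheme of Abdullahi et al. lengthens a Barzilai–Borwein step by a second direction and by a Picard–Mann correction. We determine how fast this scheme can be when its steps are taken in full, without backtracking or hyperplane projection. Consider a symmetric positive definite linear system with condition number $\kappa$. Suppose that each step lies between $1$ and $M$ times the Barzilai–Borwein step, and is at least $1+\omega$ times the shortest possible such step, where $0<\omega\le1$. We prove that every run whose two extreme eigencomponents stay nonzero has root convergence factor at least $1-400M/(\omega^3\kappa)$, in every dimension and however the steps are chosen. Thus any fixed overshoot $\omega$ brings back the order in $\kappa$ of steepest descent. For small $\omega$, examples with open sets of starting points attain the order $1/(\omega^3\kappa)$. For two fixed step rules, with $\omega\le1/2$, a small secant shift and large $\kappa$, the bound extends locally to nonlinear equations whose Jacobian at the solution is symmetric positive definite.

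**Keywords:** double direction method; acceleration parameter; Picard–Mann; Barzilai–Borwein step; lower bound

**Mathematics Subject Classification:** 65K05, 65H10, 90C52

## 1. Introduction

Consider the system of equations

$$F(v)=0,\qquad v\in\mathbb R^n,\tag{1.1}$$

where $F$ is monotone. When $n$ is large, a common approach replaces the Jacobian by a scalar matrix $\delta_kI$ fitted to the last secant. This idea is due to Barzilai and Borwein (BB) [3]. On symmetric positive definite systems their method converges [13], at an R-linear rate [5]. In the plane it is superlinear from generic starting points [3, 4].

Several authors have tried to speed up such methods by lengthening the step. Petrović et al. [11] obtained a correction factor from the Picard–Mann process of Khan [8], and Halilu et al. [6] combined this factor with a second search direction. Abdullahi et al. [1] applied both devices to the short BB step, added the hyperplane projection of Solodov and Svaiter [14], and gave theorems on global and linear convergence. According to [1, Remark 2.1], the correction is meant to avoid the slow behaviour of steepest descent. This raises the question of how much faster than steepest descent the lengthened steps can be.

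For steepest descent itself, slow convergence from generic starting points was explained by Akaike [2]. His analysis was extended in [12] to other rules that use the current residual, and relaxed rules were studied in [7]. These works do not cover the BB step, which uses the previous residual.

For the BB step, Li and Sun [10] found special starting points with convergence factor $(\kappa-1)/(\kappa+1)$. Yang and Yuan [15] proved that this is the exact worst case. Li, Jiang and Hong [9] constructed, for every $n\ge4$, an open set of problems and starting points without superlinear convergence. These lower bounds select the starting point or the matrix, which is unavoidable for the unmodified BB step because of its planar behaviour.

We show that once the step is lengthened, by however little, a lower bound holds for every symmetric positive definite matrix and almost every starting point. The size of the lengthening is measured by the overshoot $\omega$ of Assumption 3.1. The contributions are as follows.

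- ♣ On these linear systems, we bound the acceleration parameter from below at every iteration, with constants independent of the dimension and of the gaps in the spectrum (Theorem 3.6).
- ♣ We deduce a convergence factor of at least $1-400M/(\omega^3\kappa)$ for every run whose extreme eigencomponents stay nonzero (Theorem 4.1). For the full steps of [1], this covers almost every starting point (Corollary 4.2).
- ♣ Under explicit conditions on the parameters, the bound persists near a zero of a nonlinear map with symmetric positive definite Jacobian there, on a set of starting points of density one (Theorem 4.3).
- ♣ The order $\omega^{-3}$ is attained within the class of steps considered. Along a sequence $\omega\to0$, the full steps of [1] attain it up to a factor $\log\log(1/\omega)$ (Theorem 5.1).

These results concern the iterations (2.3) and (2.12) of [1], which supply the trial points of its algorithms. They do not bound the rate of the algorithms with backtracking and projection; see Remark 4.4.

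Section 2 describes the scheme. Section 3 bounds the acceleration parameter, and Section 4 derives the convergence rates. Section 5 gives the examples, and Section 6 concludes.

## 2. Preliminaries and the scheme

Write $g_k=F(v_k)$. We study iterations

$$v_{k+1}=v_k-h_kg_k,\qquad h_k>0,\tag{2.1}$$

with a prescribed first step $h_0$. Fix a shift $\gamma\ge0$, and put $s_k=v_{k+1}-v_k$ and $y_k=g_{k+1}-g_k+\gamma s_k$. The acceleration parameter of [1] is

$$\delta_{k+1}=\max\left\{\frac{s_k^Ty_k}{s_k^Ts_k},\ \frac{y_k^Ty_k}{y_k^Ts_k}\right\}=\frac{y_k^Ty_k}{y_k^Ts_k}.\tag{2.2}$$

The second equality is the Cauchy–Schwarz inequality, since $s_k^Ty_k>0$ in all cases considered here. The BB step is $1/\delta_k$. The scheme [1, (2.12)] uses

$$h_k=(1+\lambda)\mu_k\delta_k^{-1},\qquad \mu_k=\alpha_k+\alpha_k^2\delta_k,\qquad k\ge1.\tag{2.3}$$

Here $\lambda\in[0,1)$ is the Picard–Mann correction, and the term $\alpha_k^2\delta_k$ comes from the second direction. The case $\lambda=0$ is the scheme [1, (2.3)].

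There are two natural full steps, $\mu_k=1$ and $\alpha_k=1$. They are the cases $\beta=0$ and $\beta=1$ of the rule

$$h_k=H(\delta_k),\qquad H(\delta)=(1+\lambda)(\delta^{-1}+\beta),\qquad k\ge1.\tag{2.4}$$

Throughout, $A$ is symmetric positive definite, with distinct eigenvalues $a_1<\dots<a_m=L$, where $m\ge2$. Its spectral projectors are $P_1,\dots,P_m$, and $\kappa=L/a_1$. Following Akaike [2], we attach probability weights to each nonzero residual:

$$p_{k,i}=\frac{(a_i+\gamma)\|P_ig_k\|^2}{\sum_j(a_j+\gamma)\|P_jg_k\|^2}.\tag{2.5}$$

If $F(v)=A(v-v^*)$, then

$$P_ig_{k+1}=(1-h_ka_i)P_ig_k,\qquad \delta_{k+1}=\gamma+\sum_ia_ip_{k,i}.\tag{2.6}$$

In particular, the shortest possible BB step is $1/(L+\gamma)$. We call a run *regular* if $P_1g_k\ne0$ and $P_mg_k\ne0$ for all $k$.

## 3. Analysis of the acceleration parameter

**Assumption 3.1.** *Let $0<\omega\le1$ and $M\ge1$.*

*H1. $F(v)=A(v-v^*)$.*

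*H2. $h_k(L+\gamma)\ge1+\omega$ for $k\ge1$, and $h_k\delta_k\ge1$ for $k\ge2$.*

*H3. $h_k\delta_k\le M$ for $k\ge2$.*

The steps are otherwise arbitrary. They may be chosen with full knowledge of $A$ and $v^*$.

**Remark 3.2.** Under H1 we have $\delta_k\le L+\gamma$, so the following cases are covered.

(a) The scheme (2.3) with $\lambda>0$ and any $\mu_k\ge1$ satisfies H2 with $\omega=\lambda$.

(b) For the rule (2.4), we always define $\omega$ by

$$1+\omega=(1+\lambda)\bigl(1+\beta(L+\gamma)\bigr).\tag{3.1}$$

If $0<\omega\le1$, then H2 and H3 hold with $M=1+\omega$. The second direction gives $\omega>0$ even when $\lambda=0$.

(c) The safeguarded BB step $h_k=\max\{1/\delta_k,\ (1+\omega)/(L+\gamma)\}$ satisfies H2 and H3 with $M=1+\omega$.

The idea of the proof is to reflect the spectrum about $L$. The weights then evolve as in another gradient iteration, whose steps are bounded because of the overshoot. A stability estimate for that iteration shows that the largest eigenvalues keep a fixed share of the weight, and this rules out long steps. Lyapunov functions have been used to prove convergence of BB dynamics [16]; here one is used to prove slowness.

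Put

$$T=\frac{21}{10\omega},\qquad c=\frac{11}{10},\qquad d_i=1-\frac{a_i}{L},\qquad t_k=\frac{h_kL}{h_kL-1}.$$

Then $1-h_ka_i=(1-h_kL)(1-t_kd_i)$. Hence, whenever the $t_k$ are finite, (2.6) gives

$$p_{k,i}=\frac{r_{k,i}}{S_k},\qquad r_{k,i}=p_{1,i}\prod_{j=1}^{k-1}(1-t_jd_i)^2,\qquad S_k=\sum_ir_{k,i}.\tag{3.2}$$

**Lemma 3.3.** *Suppose H1 and H2 hold and $\gamma\le\omega L/21$. Then, for $k\ge1$,*

$$1<t_k\le T,\qquad t_{k+1}\sum_id_ir_{k,i}\le cS_k.\tag{3.3}$$

*Proof.* The first part of H2 gives

$$1>1-\frac1{h_kL}\ge\frac{\omega-\gamma/L}{1+\omega}\ge\frac{10\omega}{21}=\frac1T,$$

which proves the bounds on $t_k$. The second part of H2 and (2.6) give

$$\frac1{t_{k+1}}\ge1-\frac{\delta_{k+1}}L=\sum_id_ip_{k,i}-\frac\gamma L.$$

Multiply by $t_{k+1}S_k$ and use $T\gamma/L\le1/10$. □

Let $\psi(z)=1-\frac65z+z^2$, so that $\frac{16}{25}\le\psi(z)\le1+z^2$ for $z\ge0$. Define

$$I=\{i:d_i\ge1/T\},\qquad V_k=\sum_{i\in I}d_i^{-3}\psi(t_kd_i)\,r_{k,i},\qquad \Pi_k=\sum_{i\notin I}r_{k,i}.$$

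**Lemma 3.4.** *Under the assumptions of Lemma 3.3, $V_1\le2T^3$ and*

$$V_{k+1}\le\left(1-\frac{t_{k+1}}{10T}\right)V_k+2.01\,t_{k+1}T^2\,\Pi_k,\qquad k\ge1.\tag{3.4}$$

*Proof.* Write $\tau=t_k$ and $t=t_{k+1}$. For $d>0$, expansion gives the identity

$$\frac{(1-\tau d)^2\psi(td)-\psi(\tau d)}{d^3}
=t\left(\tau^2+\frac1{d^2}\right)\left(td-\frac65\right)-\frac{\tau}{d^2}\left[2\left(td-\frac35\right)^2+\frac2{25}\right].$$

The bracket is positive, so its term can be dropped. Next, $td-\frac65=(td-c)-\frac1{10}$. Also $d^{-2}(td-c)\le(t/c)^2(td-c)$, whichever sign $td-c$ has. The left side of the identity is therefore at most

$$t\left(\tau^2+\frac{t^2}{c^2}\right)(td-c)-\frac t{10}\left(\tau^2+\frac1{d^2}\right).$$

Set $d=d_i$, multiply by $r_{k,i}$, and sum over $I$. The left side becomes $V_{k+1}-V_k$. By (3.3), $\sum_{i\in I}(td_i-c)r_{k,i}\le c\,\Pi_k$. Since $c+1/c<2.01$, we obtain

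$$V_{k+1}-V_k\le2.01\,tT^2\Pi_k-\frac t{10}\sum_{i\in I}(\tau^2+d_i^{-2})r_{k,i}.$$

For $i\in I$ we have $d_i^{-3}\psi(\tau d_i)\le T(\tau^2+d_i^{-2})\le2T^3$. The first inequality yields (3.4). The second, with $S_1=1$, yields $V_1\le2T^3$. □

Now put

$$\sigma=\frac1{100T}=\frac{\omega}{210},\qquad \pi_k=\sum_{d_i\le\sigma}r_{k,i},\qquad E_k=\prod_{j=1}^{k-1}(1-\sigma t_j)^2.$$

**Lemma 3.5.** *Under the assumptions of Lemma 3.3,*

$$S_k\le380\,\omega^{-3}(\pi_k+E_k),\qquad k\ge1.\tag{3.5}$$

*Proof.* Let $B_k=\pi_k+E_k$. If $\sigma<d_i<1/T$, then $r_{k,i}\le p_{1,i}E_k$. Hence $\Pi_k\le B_k$. Moreover,

$$(1-\sigma t_k)^2B_k\le B_{k+1}\le B_k.\tag{3.6}$$

As $\sigma t_k\le0.01$, it follows that $2.01\,\Pi_k\le2.08\,B_{k+1}$.

We claim that $V_k\le26T^3B_{k+1}$. This holds for $k=1$, because $B_2\ge E_2\ge0.98$. If it holds for $k$, then (3.4) and (3.6) give

$$\begin{aligned}
V_{k+1}&\le26T^3B_{k+1}\left(1-\frac{t_{k+1}}{10T}+\frac{0.08\,t_{k+1}}{T}\right)\\
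&=26T^3B_{k+1}(1-2\sigma t_{k+1})\le26T^3B_{k+2}.
\end{aligned}$$

This proves the claim. Finally, $d_i\le1$, $\psi\ge16/25$ and $T\ge2.1$, so

$$S_k\le\Pi_k+\tfrac{25}{16}V_k\le(1+40.625\,T^3)B_k\le41T^3B_k\le380\,\omega^{-3}B_k.\qquad\square$$

Let $\bar p$ be the weight of $g_1$ near the top of the spectrum:

$$\bar p=\sum_{a_i\ge(1-\omega/420)L}p_{1,i}.$$

**Theorem 3.6.** *Suppose H1 and H2 hold, $\gamma\ge0$ is arbitrary, and $\bar p>0$. Then, for every $k\ge1$ with $g_k\neq0$,*

$$\frac{L}{\delta_{k+1}}\le\frac{400}{\omega^3}\left(1+\frac{e^{-\omega(k-1)/210}}{\bar p}\right).\tag{3.7}$$

*Proof.* If $\gamma>\omega L/21$, the result follows from $\delta_{k+1}\ge\gamma$. Otherwise, (2.6) and (3.2) give $\delta_{k+1}\ge(1-\sigma)L\pi_k/S_k$. Lemma 3.5 then yields

$$L/\delta_{k+1}\le400\,\omega^{-3}(1+E_k/\pi_k).$$

The indices counted in $\bar p$ have $d_i\le\sigma/2$, so $\pi_k\ge\bar p\prod_{j=1}^{k-1}(1-\sigma t_j/2)^2$. Using $1-\sigma t_j\le(1-\sigma t_j/2)^2$ and $t_j>1$, we get

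$$\frac{E_k}{\pi_k}\le\frac1{\bar p}\prod_{j=1}^{k-1}(1-\sigma t_j/2)^2\le\frac{e^{-\sigma(k-1)}}{\bar p}.\qquad\square$$

The same proof applies if $\delta_{k+1}$ is defined as the first quotient in (2.2). One only omits the factors $a_i+\gamma$ and $a_j+\gamma$ in (2.5).

## 4. Convergence rate

**Theorem 4.1.** *Suppose H1–H3 hold.*

*(a) Every regular run satisfies*

$$\liminf_{k\to\infty}\|v_k-v^*\|^{1/k}\ge1-\frac{400M}{\omega^3\kappa}.\tag{4.1}$$

*(b) If $\bar p>0$ and $\kappa\ge1600M/(\omega^3\bar p)$, then for every $k\ge2$,*

$$\|v_k-v^*\|\ge\exp\left[-\frac{800M}{\omega^3\kappa}\left(k+\frac{211}{\omega\bar p}\right)\right]\|P_1(v_2-v^*)\|.$$

*Proof.* In both cases $\bar p>0$. By H3 and (3.7),

$$h_ka_1\le\frac{400M}{\omega^3\kappa}\left(1+\frac{e^{-\omega(k-2)/210}}{\bar p}\right),\qquad k\ge2.$$

Step $k$ multiplies $P_1(v_k-v^*)$ by $1-h_ka_1$. In a regular run this component never vanishes, and $\limsup h_ka_1\le400M/(\omega^3\kappa)$. This proves (a).

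In case (b), $h_ka_1\le1/2$ for all $k\ge2$, so $1-h_ka_1\ge e^{-2h_ka_1}$. Multiply these inequalities and use $\sum_{j\ge0}e^{-\omega j/210}\le211/\omega$. □

In particular, if $\kappa\ge800M/\omega^3$, a regular run needs at least

$$(1-o(1))\,\frac{\omega^3\kappa}{800M}\log\frac1\varepsilon$$

iterations to reach error $\varepsilon$, as $\varepsilon\to0$.

**Corollary 4.2.** *Suppose H1 holds, the steps follow (2.4) with $0<\omega\le1$, and $h_0\notin\{1/a_1,1/L\}$. Then almost every $v_0$ gives a regular run. For these runs, (4.1) holds with $M=1+\omega$.*

*Proof.* The function $a\mapsto aH(a+\gamma)$ is either strictly increasing or identically $1+\omega$. It therefore cannot equal $1$ at both $a_1$ and $L$. Since $H$ is strictly decreasing, there is an $a\in\{a_1,L\}$ with $H(a+\gamma)\notin\{1/a_1,1/L\}$.

If $g_0$ is an eigenvector for this $a$, the run never terminates, and $h_k=H(a+\gamma)$ for all $k\ge1$. Thus, for each $k$, the product $(1-h_ka_1)(1-h_kL)$ is a rational function of $g_0$ that is defined and nonzero at one point. It is then defined and nonzero almost everywhere. Discard these countably many null sets, together with the subspaces $P_1g_0=0$ and $P_mg_0=0$. □

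We now pass to nonlinear equations. The induction over eigenvalues in Step 1 below follows [5, 10]. Comparison with the linearized problem over finitely many steps is also a standard device; see [15].

**Theorem 4.3.** *Let $F$ be continuously differentiable near a zero $v^*$, with $F'(v^*)=A$. Let the steps follow (2.4), and suppose that*

$$0<\omega\le\tfrac12,\qquad\gamma\le\omega L/21,\qquad\kappa\ge3000\,\omega^{-3},\qquad h_0\notin\{1/a_1,1/L\}.$$

*Then the set of starting points for which the run is well defined and*

$$1-\frac{750}{\omega^3\kappa}\le\liminf_{k\to\infty}\|v_k-v^*\|^{1/k}\le\limsup_{k\to\infty}\|v_k-v^*\|^{1/k}\le1-\frac1\kappa\tag{4.2}$$

*has Lebesgue density one at $v^*$.*

*Proof.* *Step 1: linear runs.* Put $\underline h=H(L+\gamma)$, so that $\underline h>1/L$. Consider a sequence $g_1,g_2,\dots$ obeying (2.6), with any $h_1\ge\underline h$ and with $h_k=H(\delta_k)$ for $k\ge2$. Assume $p_{1,m}>0$.

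We have $r_{k,m}=p_{1,m}$ and $\pi_k+E_k\le p_{1,m}+2q^{k-1}$, where $q=(1-\min\{\sigma,d_{m-1}\})^2<1$. Lemma 3.5 gives

$$1/p_{k,m}\le380\,\omega^{-3}\bigl(1+2q^{k-1}/p_{1,m}\bigr).\tag{4.3}$$

Set $p_*=\omega^3/500$. If $p_{k,m}\ge p_*$, then $\delta_{k+1}\ge p_*L$, and so

$$h_{k+1}a_1\le750/(\omega^3\kappa)\le1/4.\tag{4.4}$$

Suppose that $p_{k,m}\ge p_*$ for $1\le k\le N$ and that $p_{2,1}>0$. Put $x_{k,i}=p_{k,i}/p_{k,1}$. By (4.4), each of the steps $h_2,\dots,h_{N+1}$ multiplies these ratios by at most $\kappa^2$.

Fix $i\ge2$ and $2\le k\le N$. If $x_{k,i}\ge10\sum_{j<i}x_{k,j}$, then $\delta_{k+1}\ge10a_i/11$, so $h_{k+1}a_i\le1.65$. In that case

$$\left(\frac{1-h_{k+1}a_i}{1-h_{k+1}a_1}\right)^2\le q_1:=\left(\max\left\{\frac{13}{15},\,1-\underline h(a_2-a_1)\right\}\right)^2<1.$$

Otherwise we apply the growth bound $\kappa^2$ twice. In both cases,

$$x_{k+2,i}\le q_1x_{k+1,i}+10\kappa^4\sum_{j<i}x_{k,j}.$$

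Fix $q_2\in(q_1,1)$. Since $x_{k,1}=1$, induction on $i$ gives a constant $C$, independent of the run and of $N$, such that

$$1/p_{k,1}=\sum_ix_{k,i}\le C\bigl(1+q_2^k/p_{2,1}\bigr),\qquad2\le k\le N+2.\tag{4.5}$$

Call $g_k\ne0$ *balanced* if $p_{k,m}\ge p_*$ and $p_{k,1}\ge1/(2C)$, and *strictly balanced* if both inequalities are strict. By (4.3) and (4.5), we can fix $N\ge2$ such that:

(i) if $g_1,\dots,g_N$ are balanced, then $g_{N+1}$ is strictly balanced.

Applying (4.3) to a regular run, and then (4.5) to a tail of it, we also get:

(ii) in a regular run, $g_k$ is strictly balanced for all large $k$.

*Step 2: nonlinear runs.* Define the weights by (2.5) as before. Continuous differentiability gives

$$g_{k+1}=(\mathrm{Id}-h_kA)g_k+o(\|g_k\|),\qquad\delta_{k+1}=\gamma+\sum_ia_ip_{k,i}+o(1),\tag{4.6}$$

uniformly as $\max_{j\le k}\|v_j-v^*\|\to0$. In particular, the steps stay bounded.

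We claim that some $\varepsilon>0$ has the following property. If $k\ge N$, the points $v_0,\dots,v_k$ lie within $\varepsilon$ of $v^*$, and $g_{k-N+1},\dots,g_k$ are balanced, then $g_{k+1}$ is balanced and

$$\|P_1g_{k+1}\|\le(1-1/\kappa)\|P_1g_k\|.\tag{4.7}$$

If not, take counterexamples with $\varepsilon\to0$, and divide $g_{k-N+1},\dots,g_{k+1}$ by $\|g_{k-N+1}\|$. By (4.6), a subsequence converges, term by term, to $N+1$ terms of a linear run as in Step 1. These limits are nonzero, because the first has a nonzero $P_m$-component and all limiting steps exceed $1/L$. The first $N$ limits are balanced, so the last is strictly balanced by (i). The last limiting step multiplies the $P_1$-component by a number in $[3/4,\,1-1/\kappa)$. These strict inequalities contradict the choice of the counterexamples.

*Step 3: starting points.* By Corollary 4.2, for almost every unit vector $e$ the linear run from $v^*+e$ is regular. Fix such an $e$. By (ii), that run has $N$ consecutive strictly balanced residuals, ending at some index $k_1\ge N$. By (4.6), the same holds for the nonlinear run from $v^*+\varrho e$, for all small $\varrho>0$.

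Near $v^*$, a balanced residual satisfies $\|v_k-v^*\|\le C'\|P_1g_k\|$ with a fixed $C'$. So, for small $\varrho$, Step 2 applies inductively at every $k\ge k_1$, and all iterates stay within $O(\varrho)$ of $v^*$. Now (4.7) gives the upper bound in (4.2).

Since $v_k\to v^*$, the error terms in (4.6) also tend to zero along the run. As in (4.4), it follows that

$$\|P_1g_{k+1}\|\ge\bigl(1-750/(\omega^3\kappa)-o(1)\bigr)\|P_1g_k\|,$$

which gives the lower bound. Thus (4.2) holds on an initial segment of almost every ray from $v^*$. Dominated convergence gives density one. □

**Remark 4.4.** In the unconstrained case, the algorithms of [1] form $z_k=v_k-h_kg_k$ and then set $v_{k+1}=v_k-\eta_kF(z_k)$ with $\eta_k>0$. Under H1, this multiplies $P_m(v_k-v^*)$ by $1+\eta_kL(h_kL-1)$, which is at least $1$ whenever $h_kL\ge1$. A convergent projected run in which this component never vanishes must therefore have $h_kL<1$ infinitely often. When the full step exceeds $1/L$, the line search has to undo the overshoot infinitely often. We make no claim about the rate of such runs.

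## 5. Examples attaining the bound

The examples below have open sets of starting points. Hence the exponent $3$ cannot be lowered by discarding a null set.

**Theorem 5.1.** *There is an absolute constant $\omega_0>0$ with the following property. Suppose H1 holds with $m=2$, let $\omega$ be given by (3.1), and assume*

$$0<\omega\le\omega_0,\qquad\kappa\ge\omega^{-3},\qquad\gamma\le\omega^4L,\qquad h_0L\le\omega.$$

*Then each of the following holds on a nonempty open set of starting points, all of which give regular runs.*

*(a) Use the rule (2.4), but multiply $h_9,h_{17},h_{25},\dots$ by $1+7.64\,\omega$. Then H2 and H3 hold with $M=2$, and*

$$\limsup_{k\to\infty}\|v_k-v^*\|^{1/k}\le1-\frac1{80\,\omega^3\kappa}.$$

*(b) Use the rule (2.4) unchanged, and let $\omega$ belong to the sequence $\omega_N\to0$ defined in (5.4). Then*

$$\limsup_{k\to\infty}\|v_k-v^*\|^{1/k}\le1-\frac1{80\,\omega^3\kappa\,\log\log(1/\omega)}.$$

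*Proof.* All implied constants are absolute. The assertion about H2 and H3 follows from Remark 3.2(b).

*Step 1: a scalar recurrence.* Put $u_k=p_{k,1}/p_{k,2}$, $\gamma'=\gamma/L$ and $\ell=h_{k+1}\delta_{k+1}-1$. By (2.6),

$$\frac{1-h_{k+1}a_1}{h_{k+1}L-1}=\frac{1-\kappa^{-1}+(\gamma'-\ell\kappa^{-1})(1+u_k)}{\ell-\gamma'+(1+\ell-\gamma'-\kappa^{-1})u_k}.$$

Let $c_k=8.64$ at the modified steps, and $c_k=1$ at all others. We have $(1+\lambda)\beta L\le\omega$ and $0\le L+\gamma-\delta_{k+1}\le L\min\{1,u_k\}$. Therefore

$$\ell=c_{k+1}\omega+O\bigl(\omega^2+\omega\min\{1,u_k\}\bigr).$$

If $u_k\le\omega^{-3}$, the numerator on the right above is $1+O(\omega)$, and the denominator is $(c_{k+1}\omega+u_k)(1+O(\omega))$. Hence $1/L<h_{k+1}<1/a_1$, and

$$u_{k+2}=\frac{u_{k+1}}{(c_{k+1}\omega+u_k)^2}\,\bigl(1+O(\omega)\bigr).\tag{5.1}$$

*Step 2: one block.* Call $k$ an *entry with label $z$* if $u_{k-1}\le\omega^2$ and $u_k=\omega z$. Suppose that $1/6\le z\le2\omega^{-2/5}$ and $c_k=\dots=c_{k+6}=1$. Put $Z=(1+z)^6/z$, so that $Z=O(\omega^{-2})$.

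Eight applications of (5.1) give the following values, each up to a factor $1+O(\omega^{4/5})$:

$$\begin{aligned}
u_{k+1}&\simeq\frac z\omega,&u_{k+2}&\simeq\frac{z}{\omega^3(1+z)^2},&u_{k+3}&\simeq\frac1{\omega z(1+z)^2},&u_{k+4}&\simeq\frac{\omega^5(1+z)^2}{z^3},\\
u_{k+5}&\simeq\omega^7Z,&u_{k+6}&\simeq\omega^5Z,&u_{k+7}&\simeq\omega^3Z,&u_{k+8}&\simeq\frac{\omega Z}{c_{k+7}^2}.
\end{aligned}\tag{5.2}$$

To check the errors, note that $\omega/u_j=O(\omega^{4/5})$ for $j=k+1,k+2,k+3$, and that $u_j/\omega=O(\omega)$ for $j=k-1,k+4,k+5,k+6$. All values in (5.2) lie in $[\omega^7,\omega^{-3}]$, so (5.1) applies throughout.

It follows that $k+7$ is an entry with label $\simeq\omega^2Z$. If $Z\le1/(2\omega)$, then $k+8$ is also an entry, with label $\simeq Z/c_{k+7}^2$.

If $z\in[1/6,1/4]$, the block contains a long step. Indeed, $(1+z)^2/z\le49/6$, so $\delta_{k+3}/L\le\gamma'+\kappa^{-1}+1/u_{k+2}\le10\omega^3$. Thus

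$$h_{k+3}a_1\ge\frac1{10\,\omega^3\kappa}.\tag{5.3}$$

We start in the open set $|5u_0\omega^{-3}-1|<\omega$. Since $h_0L\le\omega$, we have $u_1=u_0(1+O(\omega))$. By (5.1), the index $2$ is an entry with label $\frac15(1+O(\omega))$.

*Step 3: proof of (a).* The function $z\mapsto(1+z)^6/(8.64^2z)$ is convex, has its minimum value $1/5$ at $z=1/5$, and maps $[1/6,1/4]$ into $[0.2,0.205]$. By Step 2 and induction, the indices $2,10,18,\dots$ are all entries with labels in $[1/6,1/4]$.

Every step decreases $\|P_1g_k\|$, and one step in each block of eight satisfies (5.3). Since $u_k$ stays in a compact subset of $(0,\infty)$, the run is regular and $\|v_k-v^*\|$ is comparable to $\|P_1g_k\|$. The root factor is therefore at most

$$\left(1-\frac1{10\,\omega^3\kappa}\right)^{1/8}\le1-\frac1{80\,\omega^3\kappa}.$$

*Step 4: proof of (b).* In logarithmic coordinates, the map $z\mapsto Z$ is

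$$R(\zeta)=6\log(1+e^\zeta)-\zeta.$$

It satisfies $R(\zeta)\ge5\zeta$, $|R'|\le5$ and $0<R''\le3/2$. Its critical point is $\zeta_0=-\log5$. Define

$$\zeta_{j+1}=R(\zeta_j),\qquad\omega_N=\exp\bigl(-(\zeta_N-\zeta_0)/2\bigr),\quad N\ge1.\tag{5.4}$$

Let $\omega=\omega_N$, where $N$ is large because $\omega_0$ is small. Since $\zeta_1>2$, we have $\log(1/\omega)\ge5^{N-1}$. For $0\le j<N$ we have $\zeta_j\le\zeta_N/5$, so $1/5\le e^{\zeta_j}\le\omega^{-2/5}$.

Put $\eta=5^{-N}$, and take an entry whose logarithmic label is within $\eta$ of $\zeta_0$. The index $2$ is such an entry. Follow it by $N-1$ blocks of eight steps and one block of seven steps. As $R'(\zeta_0)=0$, the accumulated error in the logarithmic label after $j\le N$ blocks is at most

$$\tfrac34\,5^{j-1}\eta^2+O\bigl(5^j\omega^{4/5}\bigr)\le\eta/2.$$

So Step 2 applies to each block in turn. The final entry has logarithmic label within $\eta/2$ of $\zeta_N+2\log\omega=\zeta_0$.

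The argument therefore repeats forever, and (5.3) occurs at least once in each cycle of $8N-1$ steps. For large $N$ we have $N\le\log\log(1/\omega)$. The conclusion follows as in Step 3. □

## 6. Conclusions

On symmetric positive definite systems, the second direction and the Picard–Mann correction both make the BB step overshoot. When these steps are taken in full, the asymptotic gain over the steepest descent factor is $O(\omega^{-3})$, for every matrix and almost every starting point. The exponent $3$ is optimal. A gain that grows with $\kappa$ is thus possible only if the overshoot tends to zero.

The numerical constants were not optimized. For $\beta=0$ and the correction $1+\lambda=1.2$ used in [1], the bound (4.1) is nontrivial once $\kappa>6\cdot10^4$. We have not determined whether the factor $\log\log(1/\omega)$ in Theorem 5.1(b) is necessary, or whether a comparable lower bound holds with backtracking and hyperplane projection.
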